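# The Limits of Parallelism for the Synthesis of Partial Recursive Functions with Anomalies

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An *inductive inference machine* (IIM) reads the graph of a function in an arbitrary order and conjectures programs for it [4, 9]. A team of IIMs identifies a function when one of its members does. Smith [14] determined how mind changes can be traded for additional machines. On total functions, and for $n\ge m$, a team of $m$ machines allowed $b$ mind changes each can always be replaced by $n$ machines allowed $d$ each iff

$$m(b+1)\le n(d+1).$$

Thus only the total number of conjectures matters. Smith also remarks, without proof, that his results carry over unchanged to partial recursive functions [14, Section 2].

We show that this tradeoff does not carry over, and that the loss is exponential. We apply the definitions of [14] literally, so one and the same member must succeed on every enumeration of a given graph. The graph of a total function can be sorted as it arrives, which makes this requirement harmless. The graph of a partial function cannot. Smith's simulation distributes conjectures according to their order of appearance, so the member left with the correct one may vary with the enumeration. If that variation were permitted, his simulation would still work.

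Our results hold when both teams are allowed $a$ anomalies, where $a$ is any number $\ge m(b+1)$ or is $*$ (finitely many). The case $a=*$ is the setting of Smith's complete characterization [14, Theorem 4.4]. In that case the results also hold under the convention of [4], where a program need only extend the input function. Under these assumptions we prove the following.

First, $m+1$ machines with $d$ mind changes can replace $m$ machines with $b$ mind changes iff

$$2^m(b-d)\le b+1 .$$

For total functions the coefficient is $m+1$ instead of $2^m$. For example, an eleventh machine saves a team of ten one mind change each on total functions as soon as $b\ge10$. On partial functions it does so only when $b\ge1023$.

Second, no fixed number of additional machines avoids a loss of this kind. With $s$ of them, the fraction $(b-d)/(b+1)$ saved is at most $2^{1-cm/(s^2\log m)}$ for an absolute constant $c>0$. For total functions the corresponding bound is $s/(m+s)$.

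Third, when Smith's inequality is an equality, the inclusion survives iff $m$ divides $n$. We also give the complete tradeoff for $m=2$.

The closest earlier work continues Smith's study for total functions. Freivalds, Smith and Velauthapillai [7] compared all three parameters, and Kalyanasundaram and Velauthapillai [12] settled the error-free comparison of teams with bounded mind changes. Jain and Sharma [11] found differences between team inference of languages and of total functions when several members must succeed. Our proofs pass through an assignment problem in which the assignment may not depend on history. Other problems with that restriction, and with different cost measures, are studied in [2, 3].

## 2. Background and Notation

$N$ denotes the natural numbers, and every member of $N$ is regarded as less than $*$. The letters $b,d$ range over $N$, the letters $m,n$ over positive integers, and $a$ over $N\cup\{*\}$. Throughout,

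$$B=b+1,\qquad D=d+1,\qquad [m]=\{1,\dots,m\}.$$

Fix an acceptable numbering $\varphi_0,\varphi_1,\dots$ of the partial recursive functions. We write $\psi=^a\psi'$ if $\psi$ and $\psi'$ differ, in value or in definedness, on at most $a$ arguments (on finitely many if $a=*$). Logarithms are to base 2.

Vectors are ordered coordinatewise, $x\vee y$ is the coordinatewise maximum, and $|x|$ is the sum of the coordinates. A *step in direction* $i$ goes from $x$ to $x+e_i$, where $e_i$ is the $i$th unit vector. A *path* is a succession of steps. For a family of functions $u_t$ we write $u_T=\sum_{t\in T}u_t$.

A *sequence from* $\psi$ is a finite sequence of blanks and pairs from the graph of $\psi$. An *enumeration* of $\psi$ is an infinite sequence of the same kind which contains the whole graph. As usual, an IIM $M$ spends finite time on each symbol, and $M(\sigma)$ is its latest output after reading $\sigma$. A *trial* is a first output or an output different from the preceding one.

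**DEFINITION 2.1.** $M$ *$EX^a_b$ identifies* $\psi$ iff, on every enumeration of $\psi$, it makes between $1$ and $b+1$ trials and its last output $p$ satisfies $\varphi_p=^a\psi$. The criterion $EXT^a_b$ is the same, except that only errors in the domain of $\psi$ are counted.

A program meeting the accuracy requirement in force is called *correct* for $\psi$.

**DEFINITION 2.2.** For a criterion $I$, $P(m,I)$ consists of the sets $S$ of partial recursive functions for which there are $m$ IIMs such that each member of $S$ is $I$ identified by at least one of them. $C(m,I)$ consists of those sets in $P(m,I)$ which contain only total functions.

**THEOREM 2.1** [14, Theorems 4.1 and 4.2]**.** Let $m\le n$. For every $a$, $C(m,EX^a_b)\subseteq C(n,EX^a_d)$ iff $mB\le nD$.

By suppressing excess outputs, we may assume that a machine obeys its bound on trials on all inputs. Let $\mathrm{tr}(M,\psi)$ be the largest number of trials that $M$ makes on a sequence from $\psi$. This number is monotone in $\psi$. The next observation is a simple form of the locking sequence argument of [4].

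**LEMMA 2.2.** Suppose $M$ identifies $\psi$ and makes $\mathrm{tr}(M,\psi)$ trials on a sequence $\sigma$ from $\psi$. Then $M(\sigma)$ is defined and correct for $\psi$.

*Proof.* Extend $\sigma$ to an enumeration of $\psi$. No further trial can occur. ∎

## 3. Relationships between Teams and Schedules

In this section we reduce the comparison of teams to a finite problem. Think of $x_i$ below as the number of trials made so far by the $i$th machine being simulated.

**DEFINITION 3.1.** A *position* is a member of $\{0,\dots,B\}^m$, and an *item* is a member of $[m]\times[B]$. A *schedule* assigns to each position $x$ an injection $\pi_x:\{i\mid x_i>0\}\to[n]$. Machine $t$ *holds* item $(i,x_i)$ at $x$ iff $\pi_x(i)=t$.

The *load* of $t$ is the greatest length of a chain of positions $x^1\le x^2\le\cdots$ at each of which $t$ holds an item, consecutive items being different.

**DEFINITION 3.2.** $(m,b)\preceq(n,d)$ iff there is a schedule in which every load is at most $D$.

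This relation is decidable. It implies $m\le n$. It also implies $mB\le nD$, since every item is held somewhere along a maximal chain.

**THEOREM 3.1.** If $(m,b)\preceq(n,d)$, then $P(m,EX^a_b)\subseteq P(n,EX^a_d)$ for every $a$, and likewise for $EXT$.

*Proof.* Let $M_1,\dots,M_m$ be given. After reading $r$ symbols, each new machine computes a position $x(r)$. Its $i$th coordinate is the largest number of trials made by $M_i$ on a sequence of length at most $r$ formed from blanks and the pairs already read. When this coordinate rises to $k$, the last output of $M_i$ on a witnessing sequence is recorded as the program of item $(i,k)$. Machine $M'_t$ outputs the program of the item, if any, which $t$ holds at $x(r)$.

The positions $x(r)$ form a chain, so $M'_t$ makes at most $D$ trials. On every enumeration of $\psi$ they converge to the same position $x$, given by $x_i=\mathrm{tr}(M_i,\psi)$. If $M_i$ identifies $\psi$, then by Lemma 2.2 the program recorded for $(i,x_i)$ is correct. Hence $M'_{\pi_x(i)}$ identifies $\psi$. ∎

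**THEOREM 3.2.** If $P(m,EX^{mB}_b)\subseteq P(n,EX^*_d)$, or if $P(m,EXT^*_b)\subseteq P(n,EXT^*_d)$, then $(m,b)\preceq(n,d)$.

*Proof.* Number the items by a bijection $\mu$ onto $\{0,\dots,mB-1\}$. Let $M_i$ output $v$ whenever it reads a pair $(\mu(i,k),v)$ with $k$ larger than in all such pairs read earlier. Let $S$ be the set of partial recursive functions identified by at least one $M_i$, under the criterion on the left of the assumed inclusion. Choose $M'_1,\dots,M'_n$ covering $S$ under the criterion on the right.

We construct finite functions $\gamma_x$ and, for $x_i>0$, functions $\psi_{x,i}\in S$ extending $\gamma_x$, such that:

(i) $\gamma_x\subseteq\gamma_y$ whenever $x\le y$;

(ii) $\mathrm{tr}(M'_t,\psi_{x,i})=\mathrm{tr}(M'_t,\gamma_x)$ for all $t$;

(iii) under the criterion on the right, no program is correct for both $\psi_{x,i}$ and $\psi_{y,j}$ unless $(i,x_i)=(j,y_j)$.

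In both cases we use programs $p(i,k)$ and put $\eta_x=\{(\mu(i,k),p(i,k))\mid 1\le k\le x_i\}$.

*Case (1).* The criterion is $EX$. Partition $W=\{z\mid z\ge mB\}$ into infinite recursive sets $W(i,k)$. Write $0_A$ for the zero function with domain $A$.

For each position $x$, each $t$ and each $l\le D$, search in parallel for a sequence from $\eta_x\cup0_W$ on which $M'_t$ makes at least $l$ trials. When a search first succeeds, enumerate into a set $F$ the arguments in $W$ which occur in the sequence found. The set $F$ is finite and is r.e. uniformly in the $p(i,k)$. By the $mB$-ary recursion theorem [15], we may therefore choose these programs so that $\varphi_{p(i,k)}=0_{F\cup W(i,k)}$.

Put $\gamma_x=\eta_x\cup0_F$ and $\psi_{x,i}=\eta_x\cup\varphi_{p(i,x_i)}$. On $\psi_{x,i}$, machine $M_i$ converges to $p(i,x_i)$, which has at most $mB$ errors. So $\psi_{x,i}\in S$. Property (i) is clear, and (ii) follows from the choice of $F$. Property (iii) holds because the domain of $\psi_{x,i}$ differs finitely from $W(i,x_i)$.

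*Case (2).* The criterion is $EXT$. Let $p(i,k)$ compute the constant function $\mu(i,k)$. Treat the positions in a linear order extending $\le$. On reaching $x$, choose $r\ge mB$ above the domains of all $\gamma_y$ already defined, and put $\gamma'=\eta_x\cup\bigcup_{y<x}\gamma_y$. This is a function, since the arguments $\ge mB$ introduced at different positions are different.

Among finite functions $\tau$ with domain in $[r,\infty)$, choose one maximizing $\sum_t\mathrm{tr}(M'_t,\gamma'\cup\tau)$. Put $\gamma_x=\gamma'\cup\tau$. Obtain $\psi_{x,i}$ by giving the value $\mu(i,x_i)$ to all remaining arguments $\ge r$. This function is partial recursive, and $M_i$ identifies it. Properties (i) and (iii) are clear. Property (ii) follows from the maximality of $\tau$ and the monotonicity of each summand.

In either case, let $\pi_x(i)$ be some $t$ such that $M'_t$ identifies $\psi_{x,i}$. Put $c_t(x)=\mathrm{tr}(M'_t,\gamma_x)$. Suppose that $x\le y$, $\pi_x(i)=\pi_y(j)=t$ and $c_t(x)=c_t(y)$. Take a sequence $\sigma$ from $\gamma_x$ on which $M'_t$ makes $c_t(x)$ trials. By (i), (ii) and Lemma 2.2, $M'_t(\sigma)$ is correct for both $\psi_{x,i}$ and $\psi_{y,j}$. So $(i,x_i)=(j,y_j)$.

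Taking $x=y$ shows that $\pi_x$ is injective. Along a chain, $c_t$ increases whenever $t$ changes items, and it lies between $1$ and $D$ whenever $t$ holds one. Hence all loads are at most $D$. ∎

**COROLLARY 3.3.** Let $a\ge m(b+1)$, possibly $a=*$. The following are equivalent:

a) $(m,b)\preceq(n,d)$;

b) $P(m,EX^a_b)\subseteq P(n,EX^a_d)$;

c) $P(m,EXT^*_b)\subseteq P(n,EXT^*_d)$.

The remaining results are stated for $\preceq$. They apply to inference through this corollary.

## 4. Tradeoffs between Mind Changes and One Additional Machine

We begin with a schedule, and then show that it is optimal.

**THEOREM 4.1.** If $2^m(b-d)\le b+1$, then $(m,b)\preceq(m+1,d)$.

*Proof.* We may assume that $\delta=b-d$ is positive. Call the last $2^{i-1}\delta$ of the items $(i,1),\dots,(i,B)$ *late*, and call $i$ late at $x$ if $(i,x_i)$ is late. If $x_i>0$ and $i$ is not late, put $\pi_x(i)=i$. If $i$ is late, let $\pi_x(i)$ be the least late index greater than $i$, or $m+1$ if there is none. This is an injection.

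Along a chain, the set of late indices only grows. Machine $j\le m$ holds its own items until $j$ becomes late. Thereafter it holds the item of the largest late index below $j$, if there is one. It never returns to an item after holding another, so its load is at most

$$B-2^{j-1}\delta+\sum_{i<j}2^{i-1}\delta=B-\delta=D.$$

Similarly, the load of machine $m+1$ is at most $(2^m-1)\delta\le D$. ∎

For the converse we remove one of the $m$ directions while doubling the saving. The induction requires objects more general than schedules.

Let $G_m=\{1,\dots,2B\}^m$. The *cell* of $z\in G_m$ is the position with coordinates $\lceil z_i/2\rceil$. Put $\|z\|=\sum_i\lfloor z_i/2\rfloor$, so that $\|y\vee z\|\le\|y\|+\|z\|$. A step in direction $i$ with $z_i$ odd stays in its cell and raises $\|z\|$ by one. A step with $z_i$ even leaves $\|z\|$ unchanged. Direction $i$ is *finished* at $z$ iff $z_i=2B$.

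**DEFINITION 4.1.** An *$m$-system of height $H$* consists of a set $V$ of $m+1$ indices, monotone integer-valued functions $u_t\le H$ on $G_m$ for $t\in V$, and an injection $\pi_c:[m]\to V$ for each cell $c$, such that:

a) if $z$ has cell $c$, $z_i$ is odd and $t=\pi_c(i)$, then $u_t(z+e_i)\ge u_t(z)+1$;

b) for each $t$ there is a point $v_t$ with $u_t(v_t)\ge\|v_t\|$.

The functions may take negative values. For nonempty $T\subseteq V$, let

$$Z_T=\{z\in G_m\mid u_T(z)\ge\|z\|\}.$$

A path in $Z_T$ is *complete* if no further step stays in $Z_T$. Its *outcome* is the set of directions finished at its last point.

**LEMMA 4.2.** In an $m$-system of height $H<B$, all complete paths in $Z_T$ from a given point have the same outcome. This outcome has $|T|-1$ elements.

*Proof.* Call an unfinished direction $i$ *safe* at $z$ if $z_i$ is even or $\pi_c(i)\in T$, where $c$ is the cell of $z$. A safe step does not decrease $u_T(z)-\|z\|$.

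In each cell, at least $|T|-1$ directions are mapped into $T$. All of these are finished at the end of a complete path. On the other hand, $\|z\|\le|T|H<|T|B$ on $Z_T$, so at most $|T|-1$ directions are finished there. This gives the size of the outcome.

*Claim.* If $i\ne j$ and both $z+e_i$ and $z+e_j$ lie in $Z_T$, then these two points begin complete paths with a common outcome.

*Proof of Claim.* We use downward induction on $z$. If $z+e_i+e_j\in Z_T$, both paths may pass through that point.

Otherwise $i$ is not safe at $z+e_j$, and $j$ is not safe at $z+e_i$. Hence $z_i$ and $z_j$ are odd, the points $z$, $z+e_i$, $z+e_j$ have the same cell $c$, and $\pi_c(i),\pi_c(j)\notin T$. If a third direction $l$ is safe at $z$, it is safe at both given points. Take that step from each and apply the induction hypothesis to $z+e_l$. If there is no such $l$, then every direction mapped into $T$ by $\pi_c$ is finished at $z$. There are at least $|T|-1$ of these, so they form the outcome of every complete path from either point. This proves the claim.

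Uniqueness follows by downward induction on the starting point, as in Newman's lemma [13]. Each successor of that point in $Z_T$ has a unique outcome, and by the claim these outcomes coincide. ∎

The next lemma is a known consequence of Gallai's work [8]; see [10]. We include a proof.

**LEMMA 4.3.** Color the edges of a complete graph on at least two vertices so that no triangle has three colors. Then there is a spanning tree of one color.

*Proof.* Add the vertices one at a time. Suppose the old vertices have a spanning tree of color $i$, and let $v$ be new. If some edge from $v$ to an old vertex has color $i$, add it. Otherwise $vx$ and $vy$ have the same color for each tree edge $xy$. Then the star from $v$ to the old vertices has one color. ∎

**LEMMA 4.4.** Every $m$-system of height $H$, with $m\ge0$, satisfies $2^m(B-H)\le B$.

*Proof.* We use induction on $m$. For $m=0$, condition b) gives $H\ge0$. Let $m\ge1$. We may assume $H<B$.

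For nonempty $T$, put $v_T=\bigvee_{t\in T}v_t$. Monotonicity gives $v_T\in Z_T$. Let $E_T$ be the outcome from $v_T$ given by Lemma 4.2.

If $T\subset T'$, then $E_T\subseteq E_{T'}$. To see this, let $q=v_{T'-T}$. For $z\in Z_T$,

$$u_{T'}(z\vee q)\ge\|z\|+\|q\|\ge\|z\vee q\|.$$

Take a complete path in $Z_T$ from $v_T$, join each point with $q$, and delete repetitions. The result is a path in $Z_{T'}$ from $v_{T'}$ which finishes every direction in $E_T$. Extending it to a complete path proves the inclusion.

Color each pair $\{s,t\}\subseteq V$ with the single element of $E_{\{s,t\}}$. The colors on a triangle $T$ lie in $E_T$, which has two elements. By Lemma 4.3, there is a spanning tree all of whose edges have some one color $i$.

Identify $G_{m-1}$ with the face $z_i=2B$, and write $z'$ for $z$ with coordinate $i$ deleted. On this face $\|z\|=\|z'\|+B$. We define an $(m-1)$-system whose indices are the $m$ edges of the tree, putting

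$$u'_{\{s,t\}}(z')=u_s(z)+u_t(z)-B.$$

These functions are monotone and bounded by $2H-B$. Since $\{s,t\}$ has color $i$, the set $Z_{\{s,t\}}$ meets the face, which gives b).

For a cell $c$ meeting the face, root the tree at $\pi_c(i)$. Map each direction $j\ne i$ to the edge leading from $\pi_c(j)$ toward the root. Distinct vertices have distinct such edges, so this map is injective. The edge assigned to $j$ contains $\pi_c(j)$, which gives a).

The induction hypothesis now yields $2^{m-1}(2B-2H)\le B$. ∎

**THEOREM 4.5.** $(m,b)\preceq(m+1,d)$ iff $2^m(b-d)\le b+1$.

*Proof.* ($\Leftarrow$) This is Theorem 4.1.

($\Rightarrow$) Take a schedule with loads at most $D$. When $z_i$ is odd, *charge* the step from $z$ in direction $i$ to $\pi_c(i)$, where $c$ is the cell of $z$. Let $u_t(z)$ be the largest number of steps charged to $t$ on a path from $(1,\dots,1)$ to $z$.

The cells of those steps form a chain at which $t$ holds pairwise different items. Hence $u_t\le D$. The functions are monotone and satisfy a), and b) holds with $v_t=(1,\dots,1)$. Apply Lemma 4.4 with $H=D$. ∎

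**COROLLARY 4.6.** Let $a\ge6$, possibly $a=*$. Then $C(2,EX^a_2)\subseteq C(3,EX^a_1)$, but $P(2,EX^a_2)\not\subseteq P(3,EX^a_1)$.

## 5. Tradeoffs between Mind Changes and an Arbitrary Number of Machines

Here and in the next section we use a simpler way of charging steps. Fix a schedule with loads at most $D$, and put $V=[n]$ and $K=4B$. (The factor 4 is needed only in Section 6.)

For $x\in\{0,\dots,K\}^m$, let $\rho_x=\pi_c$, where $c_i=\min(B,\lfloor x_i/4\rfloor+1)$. Charge the step from $x$ in direction $i$ to $\rho_x(i)$. Let $u_t(x)$ be the largest number of steps charged to $t$ on a path from $0$ to $x$. An item accounts for at most four steps of a path. So $u_t$ is monotone, $0\le u_t\le4D$, and

$$u_t(x+e_i)\ge u_t(x)+1\quad\text{if }x_i<K\text{ and }t=\rho_x(i).\tag{1}$$

Direction $i$ is now *finished* when $x_i=K$. For $T\subseteq V$, start at $0$ and take steps charged to members of $T$ for as long as possible. Let $q^T$ be the point reached, and let $I(T)$ be its set of finished directions. Every unfinished direction is mapped outside $T$ at $q^T$. Therefore

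$$u_T(q^T)\ge|q^T|\quad\text{and}\quad|I(T)|\ge|T|-(n-m).\tag{2}$$

**THEOREM 5.1.** If $(m,b)\preceq(n,d)$ and $k=\lceil n/m\rceil$, then $(n-1)D\ge(m-1/k)B$.

*Proof.* By (2), for each $t$ there is a direction $i(t)$ such that all other directions are finished at $q^{V-\{t\}}$. Some $k$ machines have the same $i(t)=i$.

The line on which all directions other than $i$ are finished contains $K$ steps. One of these $k$ machines, say $t$, is charged for at most $K/k$ of them. Follow the line from $q^{V-\{t\}}$ to its end. By (1) and (2), $4(n-1)D\ge mK-K/k$. ∎

**COROLLARY 5.2.**

a) If $m$ divides $n$, then $(m,b)\preceq(n,d)$ iff $mB\le nD$.

b) If $mB=nD$, then $(m,b)\preceq(n,d)$ iff $m$ divides $n$.

*Proof.* For a), necessity was noted in Section 3. For sufficiency, give each $i$ its own $n/m$ machines, which hold consecutive blocks of its items.

For b), sufficiency follows from a). Substituting $mB=nD$ into Theorem 5.1 gives $\lceil n/m\rceil\le n/m$, which proves necessity. ∎

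The next theorem covers odd $n$ and so completes the case $m=2$.

**THEOREM 5.3.** For $q\ge1$, $(2,b)\preceq(2q+1,d)$ iff $(2q+1)B\le2q(q+1)D$.

*Proof.* ($\Rightarrow$) Apply Theorem 5.1.

($\Leftarrow$) By Corollary 5.2 we may assume that $y=B-qD$ is positive. The hypothesis gives $y<D$ and $B+y+y/q\le(q+1)D$. By integrality,

$$B+y+\lceil y/q\rceil\le(q+1)D.$$

Use $q$ machines for the last $qD$ items $(2,k)$, and number the remaining machines $0,\dots,q$. Divide the first $y$ items $(2,k)$ into consecutive blocks $Y_1,\dots,Y_q$ of sizes $\lceil y/q\rceil=y_1\ge\dots\ge y_q\ge0$.

Put $y_0=y_{q+1}=0$ and $r_t=\max(y_t,y_{t+1})$. Then $r_t\le D$ and $\sum_{t=0}^q r_t=y+\lceil y/q\rceil$. So the items $(1,k)$ can be divided into consecutive blocks $X_q,\dots,X_0$, in this order, with $|X_t|\le D-r_t$.

Machine $t$ holds the items of $X_t$. An item of $Y_j$ is held by machine $j$ if $(1,x_1)$ lies in some $X_t$ with $t<j$, and by machine $j-1$ otherwise. This defines injections.

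Machine $t$ holds items of $Y_{t+1}$ only before the first coordinate reaches $X_t$, and items of $Y_t$ only after it passes $X_t$. Since $Y_t$ precedes $Y_{t+1}$, no chain contains both kinds of position. The load of $t$ is thus at most $|X_t|+r_t\le D$. ∎

## 6. Tradeoffs between Mind Changes and Several Additional Machines

The proof of Lemma 4.2 uses the fact that there is only one additional machine. For several, a different argument gives a nearly exponential bound.

**THEOREM 6.1.** There is an absolute constant $c>0$ such that, for all $m\ge2$ and $s\ge1$:

a) if $b-d\le2^{-\lceil m/s\rceil}(b+1)$, then $(m,b)\preceq(m+s,d)$;

b) if $(m,b)\preceq(m+s,d)$, then $b-d\le2^{\,1-cm/(s^2\log m)}(b+1)$.

*Proof.* For a), divide $[m]$ into $s$ groups of size at most $\lceil m/s\rceil$ and apply Theorem 4.1 to each nonempty group.

For b), use the notation of Section 5 with $n=m+s$. We may assume $b>d$. Put $\delta=4(b-d)\ge4$, so that $u_t\le K-\delta$. For $i\in[m]$, define the *debt*

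$$g_i(x)=u_i(x)-x_i+\delta .$$

A direction with positive debt is unfinished. Also, $g_i(y)\ge g_i(x)-(y_i-x_i)$ whenever $x\le y$.

Debts depend on how the machines are numbered. We first show that some numbering keeps their total small, and then that they can be amplified repeatedly. All implicit constants are absolute.

The first step is a stability argument for approximate homomorphisms, in the spirit of [6]. We use the linearity test of [5] in the form proved in [1]:

> If $f:\mathbb F_2^n\to\mathbb F_2$ violates $f(x+y)=f(x)+f(y)$ on a fraction $\epsilon$ of all pairs, then $f$ differs from some linear function on at most a fraction $\epsilon$ of its arguments.

**LEMMA 6.2.** The machines can be numbered so that $\sum_{i\in X}g_i(x)\le O(s)K$ for every $X\subseteq[m]$ and every $x$.

*Proof of Lemma 6.2.* Every step raises $u_V$ by at least one, and $u_V\le n(K-\delta)$. Hence

$$u_V(x)+n\delta\le|x|+sK.\tag{3}$$

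By (2), $|T|-s\le|I(T)|\le|T|$. For disjoint $T$ and $T'$,

$$u_V(q^T\vee q^{T'})\ge|q^T|+|q^{T'}|\ge|q^T\vee q^{T'}|+K\,|I(T)\cap I(T')|,$$

so (3) gives $|I(T)\cap I(T')|\le s$. Consequently, if $V$ is partitioned into two or three parts, all but $O(s)$ directions lie in $I(T)$ for exactly one part $T$.

Write $X\approx Y$ if $|X\triangle Y|=O(s)$. For disjoint $T$ and $T'$, both $I(T\cup T')$ and $I(T)\triangle I(T')$ are $\approx[m]-I(V-T-T')$. Splitting arbitrary sets into their intersection and differences, we obtain

$$I(T\triangle T')\approx I(T)\triangle I(T')\quad\text{for all }T,T'.\tag{4}$$

For each $i$, apply the linearity test to the indicator of $i\in I(T)$, viewed as a function of $T$. By (4), the failure probabilities sum to $O(s)$. So there are sets $S_i\subseteq V$ such that, with $J(T)=\{i\mid |S_i\cap T|\text{ is odd}\}$, the average of $|I(R)\triangle J(R)|$ over $R\subseteq V$ is $O(s)$. Averaging $I(T)\approx I(R)\triangle I(R\triangle T)$ over $R$ then gives $I(T)\approx J(T)$ for every $T$.

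Since $J(V)\approx[m]$, only $O(s)$ of the $S_i$ are empty. Next, put each machine independently into $T$, into $T'$, or into neither, with equal probabilities. If $|S_i|\ge2$, then $i\in J(T)\cap J(T')$ with probability at least $1/9$, because two elements of $S_i$ can be placed so as to produce any pair of parities. This intersection always has size $O(s)$. Hence all but $O(s)$ of the $S_i$ are singletons.

Let $T_0$ be the union of these singletons. Then $|J(T_0)|\ge m-O(s)$, and so $|T_0|\ge|I(T_0)|\ge m-O(s)$. We can therefore number the machines so that $S_i=\{i\}$ for all but $O(s)$ directions. With this numbering, $I(T)\approx T\cap[m]$ for all $T$.

Finally, given $X$ and $x$, put $q=q^{V-X}$. All but $O(s)$ directions outside $X$ are finished at $q$. Thus

$$|x\vee q|\le|q|+\sum_{i\in X}x_i+O(s)K,\qquad u_V(x\vee q)\ge u_X(x)+|q|.$$

Substituting into (3) proves the lemma. ∎

Fix this numbering, and let $k=64s$ and $\kappa=k(8k+1)$. Call $A\subseteq[m]$ *$h$-indebted* if each $t\in A$ has a *witness* $y^t$ with the following two properties:

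(i) $g_t(y^t)\ge h$;

(ii) leaving aside $t$ and those $i\notin A$ with $g_i(y^t)\ge1$, all coordinates of $y^t$ are at most $2h$, and at most $4k$ of them exceed $h/2$.

The set $[m]$ is $\delta$-indebted, with every witness equal to $0$.

Call $T\subseteq A$ *independent* if $y^t_{t'}\le h/2$ for all distinct $t,t'\in T$. Each $t$ violates this inequality for at most $4k$ choices of $t'$. Greedy coloring therefore shows that each $R\subseteq A$ has an independent subset of size at least $|R|/(8k+1)$. For independent $T$,

$$g_t\Big(\bigvee_{t'\in T}y^{t'}\Big)\ge h/2\quad\text{for all }t\in T.\tag{5}$$

**LEMMA 6.3.** Let $h\ge4$ be an integer with $16h<K$. Every $h$-indebted set $A$ has an $8h$-indebted subset of size at least $|A|-2\kappa(1+\log m)$.

*Proof of Lemma 6.3.* Fix an independent $T\subseteq A$ of size $k$, and start at $x=\bigvee_{t\in T}y^t$. The *insiders* are the members of $T$ together with those $i\notin A$ whose debt at this starting point is positive. All other directions are *outsiders*.

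An outsider $i$ starts with $x_i\le2h$. Indeed, $x_i=y^t_i$ for some $t\in T$, and then $g_i(y^t)\le g_i(x)$. So $i$ is not among the coordinates left aside in (ii).

We advance $x$ until some member of $T$ has debt at least $8h$, maintaining three conditions:

- every insider has debt at least $1$;
- every outsider has advanced by at most $8h$;
- $\sum_{t\in T}g_t(x)\ge kh/2+w$, where $w$ is the total advance of the outsiders.

They hold initially by (5), and they imply that no direction is finished.

Suppose all debts in $T$ are below $8h$. Call $t\in T$ *active* if its debt is at least $2$. Call an outsider *frozen* if it has advanced by $8h$. With $\alpha$ active members and $f$ frozen outsiders,

$$8h\alpha+k\ge kh/2+8hf.$$

Since $h\ge4$ and $k=64s$, this gives $\alpha\ge2s+f$.

From each active $t$, trace the sequence $i_0=t$, $i_{r+1}=\rho_x^{-1}(i_r)$. The trace *ends* at the first $i_r$ with $r\ge1$ which is active or an outsider. It *fails* if, before ending, it reaches a machine outside the range of $\rho_x$. A trace cannot repeat an element without first returning to $t$, so it ends or fails.

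Different traces cannot fail at the same machine or end at the same outsider, since iterating $\rho_x$ from that element recovers $t$ as the first active element met. So at most $s$ traces fail, and at most $f$ end at frozen outsiders. Some trace $i_0,\dots,i_r$ therefore ends at an active member or an unfrozen outsider.

Add one to each of the coordinates $i_1,\dots,i_r$. By (1) and monotonicity, each of $u_{i_0},\dots,u_{i_{r-1}}$ rises by at least one. If $i_r=i_0$, no debt decreases. Otherwise the debt of $i_0$ rises by at least one, that of $i_r$ falls by at most one, and no other debt decreases. The three conditions are preserved.

Since $x$ cannot advance forever, some $t\in T$ reaches debt at least $8h$. Choose one such $t$ and call it the *winner* of $T$. Before each move $w<8hk$, so at the end $w\le8hk$. Every outsider's coordinate is then at most $10h$. One exceeding $4h$ has advanced by more than $2h$, so there are at most $4k$ of those. The final point is thus a witness for $t$ at level $8h$, relative to any $A'\subseteq A$ with $A'\cap T=\{t\}$.

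We select $A'$ by the halving argument familiar from dominating sets in tournaments. Say that $t$ *wins in* $R$ if it is the winner of some independent $k$-subset of $R$. Every $\kappa$-subset of $A$ contains such a subset, so more than half the members of every $2\kappa$-subset win in it.

Begin with $U=A$ and $A'=\emptyset$. While $|U|\ge2\kappa$, averaging gives a set $Y\subseteq U$ of size $2\kappa-1$ such that at least half of the $t\in U-Y$ win in $Y\cup\{t\}$. Move those $t$ from $U$ to $A'$, and discard $Y$. After at most $\log m$ rounds, fewer than $2\kappa$ elements remain in $U$; discard them too. Each $t\in A'$ is the winner of a set whose other members were discarded. Hence $A'$ is $8h$-indebted and has the required size. ∎

We return to the proof of Theorem 6.1. Let $L\ge0$ be least with $16\cdot8^L\delta\ge K$. Applying Lemma 6.3 $L$ times gives an $8^L\delta$-indebted set $A$ with

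$$|A|\ge m-2\kappa L(1+\log m).$$

Take an independent subset of size at least $|A|/(8k+1)$. By (5), all its members have debt at least $K/32$ at a common point. Lemma 6.2 bounds its size by $O(s)$, so $|A|=O(s^2)$. It follows that $L+1\ge cm/(s^2\log m)$ for an absolute constant $c>0$.

The minimality of $L$, together with $\delta\le K$, gives $(b-d)/(b+1)=\delta/K\le2^{-L}$. This proves b). ∎

## 7. Conclusions

On total functions, a team's conjectures can be spread over a larger team without loss. On partial functions, with at least $m(b+1)$ anomalies allowed and one member required to succeed on all enumerations, they can be spread exactly when a schedule exists (Corollary 3.3). The bound in Smith's Theorem 4.1 is then attained with equality only when $m$ divides $n$ (Corollary 5.2). One additional machine saves exactly $\lfloor(b+1)/2^m\rfloor$ mind changes per member (Theorem 4.5). Any fixed number of additional machines saves a fraction that is nearly exponentially small in $m$ (Theorem 6.1).

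Our inclusions hold for every anomaly bound. Our lower bounds do not cover fewer than $m(b+1)$ anomalies, so in particular they leave error-free inference open. Nor do they cover $EXT$ with a finite anomaly bound. A closed form for $\preceq$ for general $m$ and $n$ is also unknown, as is whether the exponent in Theorem 6.1 b) can be raised to a constant multiple of $m/s$.
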